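# Sharp Order of the Nonlinear Lagrangian Duality Gap under Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh and Yang proved, under compactness and coercivity assumptions, that a max-type Lagrangian closes the duality gap of a nonconvex program as its weights tend to zero. At a fixed right-hand side, the convergence can be slower than any power of the weights. We determine the worst-case mean gap when the right-hand sides are perturbed by independent random variables with positive, even, log-concave densities. The cost is nonnegative, and the gap is counted when the optimal value is at most a prescribed level. No compactness, continuity, or constraint qualification is required.

The mean gap is bounded by an explicit norm of the weight vector, which depends on the problem only through the logarithm of a covering number or of a number of sign patterns. For covering numbers, the bound is optimal up to an absolute constant for every weight direction and every such noise. For Gaussian noise and equal weights, we also find the optimal order for $m$ polynomial constraints of degree at most $D\ge2$ on an arbitrary subset of $\mathbb R^n$. When $m\ge\max\{n^3,D\}$, its dependence on these parameters is $n(\log m)^{3/2}$.

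**Key Words.** Nonlinear Lagrangian, nonconvex optimization, duality gap, rate of convergence, random perturbations, exact penalty.

## 1. Introduction

We study the family of problems

$$(\mathrm P_\theta)\qquad \inf_{x\in X} f_0(x)\quad\text{s.t.}\quad f_i(x)\le\theta_i,\quad i=1,\dots,m,$$

where $X$ is a nonempty set, the functions $f_i:X\to\mathbb R$ are arbitrary, and $f_0\ge0$. Put $g=(f_1,\dots,f_m)$, and let $w(\theta)\in[0,+\infty]$ be the optimal value. For a weight vector $d\in\operatorname{int}\mathbb R^m_+$, the dual function of Goh and Yang (Ref. 1, Section 4) is

$$\phi(\theta,d)=\inf_{x\in X}\max\Big\{f_0(x),\ \max_{1\le i\le m}\frac{f_i(x)-\theta_i}{d_i}\Big\}.$$

Weak duality, $\phi(\theta,d)\le w(\theta)$, is immediate. Theorem 4.2 of Ref. 1 gives the zero duality gap property

$$\sup_d\phi(\theta,d)=w(\theta)\tag{1}$$

for smooth data on $\mathbb R^n$, a compact feasible set, and a cost that is coercive on $X$.

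The qualitative theory has since been developed thoroughly. More general nonlinear Lagrangians were treated in Refs. 2–3. Rubinov, Huang, and Yang (Ref. 4) characterized the zero duality gap property by lower semicontinuity of $w$. For additive penalties and sharp augmented Lagrangians, an exact multiplier exists precisely under calmness; see Ref. 5 and the recent Refs. 6–7. Clarke (Ref. 8, Section 6.4) showed that calmness holds for almost all right-hand sides, and generic constraint qualifications for semialgebraic programs were studied in Ref. 9. These results do not bound in advance how small the weights must be to reach a given accuracy. For polynomial data on compact sets, effective Łojasiewicz inequalities (Refs. 10–11) give Hölder rates, but their worst-case exponents are necessarily exponentially small in the dimension.

We ask how large the gap is at a typical right-hand side, in the spirit of smoothed analysis (Refs. 12–13). Let $\theta=\bar\theta+\zeta$, where $\bar\theta$ is arbitrary and the coordinates of $\zeta$ are independent, with positive, even, log-concave densities. Fix $M>0$ and define the mean gap

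$$\Delta(d)=\mathbb E\big[\,w(\theta)-\phi(\theta,d)\,;\ w(\theta)\le M\,\big],$$

where the semicolon restricts the integration to the indicated event. Our results are expressed through a positively homogeneous quantity $\kappa_k(d)$, defined in Section 2.

(a) For all $d$, we have $\Delta(d)\le\frac32M^2\kappa_k(d)$. One may always take $k=\sqrt m$. One may also take $k$ to be the logarithm of a covering number. If the constraints are polynomials of degree at most $D$ in $n$ variables, one may take $k=O(n\log(2mD))$, whatever $X$ and $f_0$ are. A companion estimate holds with high probability for all multiples of $d$ at once.

(b) For every $m$, every such noise, every direction $d$, and every bound on the covering number, some problem with finite $X$ attains the estimate in (a), up to an absolute constant, as the weights tend to zero.

(c) For Gaussian noise of variance $\sigma^2$ and $d=(t,\dots,t)$, the polynomial estimate is optimal up to an absolute constant for all $n$, $m$, and $D\ge2$. If $m\ge\max\{n^3,D\}$, the worst-case value of $\Delta(d)/t$ has order

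$$M^2\sigma^{-1}\,n(\log m)^{3/2}.$$

The case $k=\sqrt m$ is elementary, and its almost-everywhere consequences are of the kind found in Ref. 8. The contribution here is the dependence on $k$, together with the matching lower bounds.

The proofs rest on the fact that the strict sublevel sets of $\phi(\cdot,d)$ are translated unions of orthants. The mean gap is an integral of the probability that these unions sweep out as they move. For one orthant and Gaussian noise, this probability is controlled by the anticoncentration inequalities of Nazarov and of Chernozhukov, Chetverikov, and Kato (Refs. 14–15). The min–max inequality of Peccati and Turchi (Ref. 16), which allows correlations, is linear in the number of orthants. For independent noise, we find the exact order, which grows at most logarithmically in that number. The upper bound adapts Boppana's estimate for the sensitivity of disjunctive normal forms (Ref. 17). The general lower bound adapts the random formulas of Talagrand and of O'Donnell and Wimmer (Refs. 18–19).

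Section 2 reduces the gap to a question about orthants. Section 3 proves the duality estimates, and Section 4 proves their sharpness. Section 5 compares fixed and random right-hand sides, and Section 6 discusses the scope of the results.

## 2. Nonlinear Lagrangian and Unions of Orthants

Vector inequalities are understood coordinatewise, and $\mathbf 1=(1,\dots,1)$. For $a\in[-\infty,+\infty]^m$, the orthant with corner $a$ is $O(a)=\{z\in\mathbb R^m:z>a\}$. The symbols $\gtrsim$ and $\asymp$ hide only positive absolute constants.

Throughout, $\theta=\bar\theta+\zeta$. The $\zeta_i$ are independent with densities $p_i=e^{-V_i}$, where $V_i:\mathbb R\to\mathbb R$ is even and convex. Gaussian, Laplace, and logistic variables of any scales qualify. Let $\mu$ be the law of $\zeta$. Let $V_i'$ be the average of the one-sided derivatives of $V_i$, which is odd and nondecreasing, and put

$$Y_i=d_iV_i'(\zeta_i).$$

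Then $\mathbb EY_i=0$ and $\mathbb E|Y_i|=2d_ip_i(0)$.

**Definition 2.1.** For $k\ge1$, let

$$\|y\|_{[k]}=\max\{\langle u,y\rangle:\|u\|_2\le1,\ \|u\|_1\le k\},\qquad \kappa_k(d)=\mathbb E\|Y\|_{[k]}.$$

This is a standard interpolation norm between $\ell_\infty$ and $\ell_2$. It equals $\|y\|_\infty$ for $k=1$ and $\|y\|_2$ for $k\ge\sqrt m$. For $t>0$ and $c\ge1$, the definition gives

$$\kappa_k(td)=t\kappa_k(d),\qquad \kappa_k(d)\le\kappa_{ck}(d)\le c\,\kappa_k(d).\tag{2}$$

**Remark 2.1.** If $\zeta=\sigma Z$, with $Z$ standard Gaussian, then

$$\kappa_k(\mathbf 1)\asymp\frac{G(m,k)}\sigma,\qquad G(m,k)=\bar k\sqrt{\log(em/\bar k^2)},\qquad \bar k=\min\{k,\sqrt m\}.\tag{3}$$

We recall the standard proof, for $k\le\sqrt m$. For $\tau\ge0$,

$$\|Z\|_{[k]}\le k\tau+\Big(\sum_i(|Z_i|-\tau)_+^2\Big)^{1/2},\qquad \mathbb E(|Z_i|-\tau)_+^2\le e^{-\tau^2/2}.$$

The choice $\tau^2=2\log(m/k^2)$ gives the upper bound. For the lower bound, take $K=\lfloor k^2\rfloor$ disjoint blocks of $\lfloor m/K\rfloor$ coordinates. Put $u_i=K^{-1/2}\operatorname{sign}Z_i$ at the largest $|Z_i|$ of each block, and $u_i=0$ elsewhere.

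**Definition 2.2.** For a Borel set $B\subset\mathbb R^m$, let

$$I_d(B)=\mathbb E\Big[1_B(\zeta)\sum_iY_i\Big].$$

The density $p$ of $\zeta$ belongs to $W^{1,1}(\mathbb R^m)$, and its derivative in the direction $d$ is $-p\sum_id_iV_i'$. Since $\mu(B-td)=\int_Bp(z-td)\,dz$, we have

$$\mu(B-td)-\mu(B)=\int_0^tI_d(B-\tau d)\,d\tau.\tag{4}$$

The integrand is continuous, because translation is continuous in $L^1$. Since the $Y_i$ are centered,

$$|I_d(B)|\le\tfrac12\,\mathbb E\Big|\sum_iY_i\Big|\le\sum_id_ip_i(0).\tag{5}$$

For increasing sets, $I_d$ is a weighted sum of the geometric influences of Ref. 20.

**Proposition 2.1. Representation of the Gap.** For $s>0$, let

$$B_s=\bigcup_{x:\,f_0(x)<s}O(g(x)-\bar\theta).$$

Then $w$ is Lebesgue measurable, and

$$\Delta(d)=\int_0^M\mathbb P\big(\zeta\in(B_s-sd)\setminus B_s,\ w(\theta)\le M\big)\,ds.\tag{6}$$

**Proof.** We have $\phi(\theta,d)<s$ exactly when some $x$ satisfies $f_0(x)<s$ and $g(x)<\theta+sd$. This means that $\zeta\in B_s-sd$. Moreover,

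$$\zeta\in B_s\ \Longrightarrow\ w(\theta)<s\ \Longrightarrow\ \zeta\in B_s-\tau d\quad\text{for all }\tau>0.$$

By (4), the event $w(\theta)<s$ therefore agrees with the event $\zeta\in B_s$ up to a null set. As $B_s$ is open and $p>0$, measurability follows. Finally, if $w\le M$, then $w-\phi=\int_0^M1_{\{\phi<s\le w\}}\,ds$. Taking expectations gives (6). □

**Remark 2.2.** The same implications give, at every $\theta$,

$$\sup_d\phi(\theta,d)=\lim_{\tau\downarrow0}w(\theta+\tau\mathbf 1).$$

This is the criterion of Ref. 4 in the present setting. It yields (1) when $X\subset\mathbb R^n$ is closed, the data are continuous, and $f_0$ is coercive on $X$.

In Ref. 1, the cost is required to be nonnegative only on the feasible set. Our convention loses nothing, because replacing $f_0$ by $\max\{f_0,0\}$ changes neither $w(\theta)$ nor $\phi(\theta,d)$ when $w(\theta)\ge0$.

**Lemma 2.1.** Let $B\subset\mathbb R^m$ be Borel, let $N\ge1$, and put $k=\log_2(N+1)$.

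(i) We always have $I_d(B)\le\kappa_{\sqrt m}(d)$.

(ii) If $B$ is a union of at most $N$ orthants, then $I_d(B)\le\kappa_k(d)$.

(iii) If $B$ contains such a union $B'$ with $\mu(B\setminus B')\le1/(2m)$, then $I_d(B)\le3\kappa_k(d)$.

**Proof.** (i) Write $\zeta_i=\varepsilon_i|\zeta_i|$ and condition on all the $|\zeta_i|$. The signs $\varepsilon_i$ are independent and uniform, and $Y_i=\varepsilon_i|Y_i|$. Put $h(\varepsilon)=1_B(\zeta)$ and $c_i=\mathbb E_\varepsilon[h(\varepsilon)\varepsilon_i]$. Then

$$I_d(B)=\mathbb E\sum_ic_i|Y_i|.\tag{7}$$

Bessel's inequality gives $\|c\|_2\le1$, which proves (i).

(ii) In terms of the signs, the $j$th orthant is either empty or a subcube $\{\varepsilon:\varepsilon_i=1\text{ for }i\in J_j\}$. Thus $h$ is increasing. It follows that $c_i$ is the probability that $h(\varepsilon)=1$ and that reversing $\varepsilon_i$ changes $h$ to $0$.

Partition $\{h=1\}$ by assigning each point to the first subcube that contains it. The $j$th part has probability $\pi_j\le2^{-|J_j|}$. On this part, only a reversal with $i\in J_j$ can change $h$. Summing over the nonempty parts,

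$$\|c\|_1\le\sum_j\pi_j|J_j|\le\sum_j\pi_j\log_2(1/\pi_j)\le\log_2(N+1).$$

The last step is the entropy bound for a distribution with at most $N+1$ atoms. Now (7) proves (ii).

(iii) Choose events $T_i=\{|\zeta_i|>\rho_i\}$ of probability $1/(2m)$. Since $|Y_i|$ is a nondecreasing function of $|\zeta_i|$,

$$\mathbb E[|Y_i|;\ \zeta\in B\setminus B']\le\mathbb E[|Y_i|;T_i].$$

The events $T_i'=T_i\setminus\bigcup_{j\ne i}T_j$ are disjoint. By independence, $\mathbb E[|Y_i|;T_i]\le2\,\mathbb E[|Y_i|;T_i']$. Hence

$$I_d(B\setminus B')\le2\,\mathbb E\|Y\|_\infty\le2\kappa_k(d).$$

Adding the estimate (ii) for $B'$ completes the proof. □

## 3. Nonlinear Lagrangian Duality with a Rate

Put

$$X_M=\{x\in X:f_0(x)<M\},\qquad \eta=\Big(4m\sum_ip_i(0)\Big)^{-1}.$$

**Definition 3.1. Admissible Index.** A number $k\ge1$ is admissible if at least one of the following conditions holds.

(H1) $k\ge\sqrt m$.

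(H2) The set $g(X_M)$ can be covered by $N$ sets of $\ell_\infty$-diameter at most $\eta$, and $k\ge\log_2(N+1)$.

(H3) $X\subset\mathbb R^n$, the functions $f_1,\dots,f_m$ are polynomials of degree at most $D$, where $D\ge1$, and $k\ge(n+1)\log_2(200Dm^3)$.

**Remark 3.1.** Condition (H3) does not restrict the coefficients, the cost, or the set $X$. In particular, it covers unbounded mixed-integer programs.

For finite $X$, condition (H2) holds with $N=|X|$. If $X_M$ lies in a Euclidean ball of radius $R$ in $\mathbb R^n$ and the constraints are $L$-Lipschitz there, it holds with $N\le(1+4LR/\eta)^n$. For Gaussian noise of variance $\sigma^2$, the index

$$k=1+n\log_2(1+8LRm^2/\sigma)$$

is then admissible. Such $L$ and $R$ always exist under the hypotheses of Theorem 4.2 of Ref. 1.

**Lemma 3.1.** Let $k$ be admissible, let $X'\subset X_M$, and let $r:X'\to\mathbb R$ be bounded. Then the set

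$$B=\bigcup_{x\in X'}O\big(g(x)-\bar\theta+r(x)d\big)$$

satisfies $I_d(B)\le3\kappa_k(d)$.

**Proof.** Under (H1), apply Lemma 2.1(i).

Under (H2), partition $X'$ into at most $N$ nonempty pieces whose images under $g$ have diameter at most $\eta$. Choose $x^j$ in the $j$th piece, and let $r_j$ be the infimum of $r$ on that piece. Put

$$B'=\bigcup_jO\big(g(x^j)-\bar\theta+r_jd+\eta\mathbf 1\big).$$

Since orthants are defined by strict inequalities, $B'\subset B\subset B'-2\eta\mathbf 1$, whether or not the infima are attained. Using (4) and (5) in the direction $\mathbf 1$, we get

$$\mu(B\setminus B')\le2\eta\sum_ip_i(0)=1/(2m).$$

So Lemma 2.1(iii) applies.

Under (H3), let $F_i$ be the distribution function of $\zeta_i$. Put $F(z)=(F_i(z_i))_i$ and $Q=2m^2$. For each corner $a$ in the definition of $B$, set

$$\hat a_i=\lceil QF_i(a_i)\rceil/Q.$$

Let $\hat B$ be the union of the orthants $O(\hat a)$. Then $B'=F^{-1}(\hat B)$ is a union of orthants contained in $B$.

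The vector $U=F(\zeta)$ is uniform on $(0,1)^m$, and $\zeta\in B$ implies $U+\mathbf 1/Q\in\hat B$. The laws of $U$ and $U+\mathbf 1/Q$ are within total variation distance $m/Q$. Therefore,

$$\mu(B)\le\mathbb P(U\in\hat B)+m/Q=\mu(B')+1/(2m).$$

It remains to count the vectors $\hat a$. Each is determined by the signs, at the point $(x,r(x))\in\mathbb R^{n+1}$, of the polynomials

$$(x,r)\mapsto f_i(x)-\bar\theta_i+rd_i-F_i^{-1}(j/Q),\qquad 1\le i\le m,\quad 1\le j<Q.$$

We use the Warren-type bound that $s$ polynomials of degree at most $D$ in $\nu$ variables, with $s\ge\nu\ge2$, have at most $(50Ds/\nu)^\nu$ sign vectors in $\{-1,0,1\}^s$ (Ref. 21, Theorem 6.2.1). Take $\nu=n+1$ and pad our list to length $s=2m^3\nu$. It follows that $B'$ is a union of at most $(100Dm^3)^{n+1}$ orthants, and Lemma 2.1(iii) applies again. □

**Theorem 3.1. Mean Duality Gap.** Let $f_0\ge0$, let the noise be as in Section 2, and let $k$ be admissible. Then, for every $\bar\theta$ and every $d>0$,

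$$\Delta(d)\le\tfrac32M^2\kappa_k(d).$$

**Proof.** For $0<s\le M$, every set $B_s-\tau d$ has the form considered in Lemma 3.1. By (4),

$$\mu\big((B_s-sd)\setminus B_s\big)\le3s\,\kappa_k(d).$$

Insert this in (6) and integrate. □

We next control all multiples of $d$ on a single event. For $\lambda>0$, put

$$v(x,\theta)=\max\Big\{0,\max_i\frac{f_i(x)-\theta_i}{d_i}\Big\},\qquad w_\lambda(\theta)=\inf_{x\in X}\{f_0(x)+\lambda v(x,\theta)\}.$$

The function $w_\lambda$ is finite, Lipschitz, and nonincreasing, and $0\le w_\lambda\le w$. The following argument is a weighted form of the classical rising-sun estimate for monotone functions.

**Theorem 3.2. Uniform Linear Rate.** Under the assumptions of Theorem 3.1,

$$\mathbb P\big(w_\lambda(\theta)<w(\theta)\le M\big)\le3M\kappa_k(d)/\lambda.\tag{8}$$

At every $\theta$ with $w_\lambda(\theta)=w(\theta)$,

$$\frac{w(\theta)}{1+\lambda t}\le\phi(\theta,td)\le w(\theta)\qquad\text{for all }t>0.\tag{9}$$

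**Proof.** Let $W=\min\{w_\lambda,M\}$. The inequality $w_\lambda(\theta)<s$ holds exactly when $\zeta$ belongs to

$$C_s=\bigcup_{x:\,f_0(x)<s}O\Big(g(x)-\bar\theta-\frac{s-f_0(x)}\lambda\,d\Big).$$

For $s\le M$, Lemma 3.1 applies to $C_s$ and to its translates along $d$. Thus, for $t>0$,

$$\mathbb E[W(\theta-td)-W(\theta)]=\int_0^M[\mu(C_s)-\mu(C_s+td)]\,ds\le3Mt\,\kappa_k(d).\tag{10}$$

Suppose that $w_\lambda(\theta)<w(\theta)\le M$. If $x$ is feasible for $(\mathrm P_\theta)$, then $f_0(x)\ge w(\theta)$. Otherwise, $v(x,\theta-td)=v(x,\theta)+t$. Hence

$$W(\theta-td)\ge\min\{w(\theta),\ W(\theta)+\lambda t\}.$$

On the event in (8), the quotient $[W(\theta-td)-W(\theta)]/t$ is therefore at least $\lambda$ for small $t$. It is nonnegative everywhere. Fatou's lemma and (10) give (8).

Finally, $w_\lambda(\theta)=w(\theta)$ implies that, for all $x$,

$$w(\theta)\le f_0(x)+\lambda v(x,\theta)\le(1+\lambda t)\max\{f_0(x),v(x,\theta)/t\}.$$

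Taking the infimum over $x$ gives (9). □

**Corollary 3.1. Zero Duality Gap.** For arbitrary data with $f_0\ge0$, and for Lebesgue almost every $\theta$ with $w(\theta)<\infty$, equality (1) holds and $w(\theta)-\phi(\theta,t\mathbf 1)=O(t)$.

**Proof.** Apply Theorem 3.2 with Gaussian noise, $d=\mathbf 1$, and $k=\sqrt m$. Let $\lambda\to\infty$ and then $M\to\infty$ through the integers. □

**Remark 3.2.** The conclusion of Ref. 1 asks about attainment in (1). Suppose that $0<w(\theta)=\phi(\theta,d)<\infty$. No $x$ can then satisfy both $f_0(x)<w(\theta)$ and $g(x)<\theta+w(\theta)d$. So $w(\theta+\tau d)$ is constant for $0\le\tau<w(\theta)$. Thus, at a positive finite optimal value, attainment fails whenever every relaxation of all the constraints lowers that value. This is why we study a rate. By contrast, the additive Lagrangian $f_0+\lambda v$ is exact at the finite multipliers quantified by (8).

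## 4. Sharpness of the Duality Estimates

We first turn a finite union of orthants into an optimization problem.

**Lemma 4.1.** Let $X=\{x^0,x^1,\dots,x^N\}$. Suppose that $f_0(x^0)=M$, and that $f_0(x^j)=0$ and $g(x^0)<g(x^j)$ for $j\ge1$. Put $B=\bigcup_{j\ge1}O(g(x^j)-\bar\theta)$. Then

$$\lim_{t\downarrow0}\frac{\Delta(td)}t=\frac{M^2}2I_d(B),\qquad \lim_{\lambda\to\infty}\lambda\,\mathbb P\big(w_\lambda(\theta)<w(\theta)\le M\big)=MI_d(B).$$

**Proof.** We have $B_s=B$ for $0<s\le M$. For small $t$, the point $x^0$ is feasible whenever $\zeta\in B-Mtd$. Hence (6) becomes

$$\Delta(td)=\int_0^M[\mu(B-std)-\mu(B)]\,ds.$$

Similarly, for large $\lambda$, the event in (8) agrees almost surely with $\zeta\in(B-Md/\lambda)\setminus B$. Both limits follow from (4). □

**Theorem 4.1. Sharpness for Every Weight Direction.** Fix any noise as in Section 2, any $\bar\theta$, $d>0$, and $M>0$, and any integer $N\ge1$. Put $k=\log_2(N+1)$. There is a problem with $|X|=N+1$ and $|X_M|=N$ such that

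$$\lim_{t\downarrow0}\frac{\Delta(td)}t\ge\frac{M^2\kappa_k(d)}{1200},\qquad \lim_{\lambda\to\infty}\lambda\,\mathbb P\big(w_\lambda(\theta)<w(\theta)\le M\big)\ge\frac{M\kappa_k(d)}{600}.$$

**Proof.** By Lemma 4.1, it suffices to find a union $B$ of $N$ orthants, with finite corners, such that $I_d(B)>\kappa_k(d)/600$. We construct $B$ at random, using the maximizer in Definition 2.1 to choose the law of the corners.

For $y\ge0$, let $u(y)$ be the maximizer of least Euclidean norm of $\langle u,y\rangle$ on

$$\{u\ge0:\|u\|_2\le1,\ \|u\|_1\le k\}.$$

This is a Borel map. Adding two optimality inequalities gives $\langle u(y)-u(y'),y-y'\rangle\ge0$. So $u_i(y)$ is nondecreasing in $y_i$ when the other coordinates are fixed. Define

$$s_i(z)=1_{\{z<0\}}\ \mathbb E\,u_i\big(|Y_1|,\dots,|Y_{i-1}|,\ d_i|V_i'(z)|,\ |Y_{i+1}|,\dots,|Y_m|\big).$$

The function $s_i:\mathbb R\to[0,1]$ is nonincreasing. Put $S_i=s_i(\zeta_i)$ and $\nu=\sum_i\mathbb ES_i$. By symmetry of $\zeta_i$ and Jensen's inequality,

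$$\mathbb ES_i\le\tfrac12,\qquad \nu\le\tfrac k2,\qquad \sum_i\mathbb ES_i^2\le\tfrac12,\qquad \sum_i\mathbb E[|Y_i|S_i]=\tfrac12\kappa_k(d).\tag{11}$$

Let $a$ have independent coordinates in $[-\infty,0]$ such that $\mathbb P(a_i<z)=e^{-s_i(z)}$ for all but countably many real $z$. Take $N$ independent copies of $O(a)$, independent of $\zeta$. Retain each copy independently with probability

$$\beta=e^\nu/(10N).$$

We have $\beta<1$, since $e^\nu\le2^k=N+1$. Let $B$ be the union of the retained orthants. For almost every $z\in\mathbb R^m$,

$$\mathbb P(z\in B)=H\Big(\sum_is_i(z_i)\Big),\qquad H(s)=1-(1-\beta e^{-s})^N.$$

The function $H$ decreases on $[0,\infty)$. If $s\in[\nu-\frac32,\nu+2]$, then $N\beta e^{-s}\in[e^{-2}/10,\frac12]$. Bernoulli's inequality then gives

$$-H'(s)=N\beta e^{-s}(1-\beta e^{-s})^{N-1}\ge e^{-2}/20.\tag{12}$$

Let $R_i=\sum_{j\ne i}S_j$, which is independent of $\zeta_i$. By (11), its mean lies in $[\nu-\frac12,\nu]$ and its variance is at most $\frac12$. By Chebyshev's inequality, $R_i\in[\nu-\frac32,\nu+1]$ with probability at least $\frac12$.

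Now $\mathbb E[Y_iH(R_i)]=0$, and $Y_i\le0$ wherever $S_i>0$. Using $S_i\le1$ and (12), we obtain

$$\mathbb E[Y_iH(R_i+S_i)]=\mathbb E\big[|Y_i|\big(H(R_i)-H(R_i+S_i)\big)\big]\ge\frac{e^{-2}}{40}\,\mathbb E[|Y_i|S_i].$$

Sum over $i$. By Fubini's theorem and (11), the mean of $I_d(B)$ is at least

$$e^{-2}\kappa_k(d)/80>\kappa_k(d)/600.$$

Fix a realization with $I_d(B)>\kappa_k(d)/600$. By dominated convergence, this inequality survives when the corner coordinates equal to $-\infty$ are replaced by a sufficiently negative number. Repeating an orthant if necessary, we obtain exactly $N$ of them. □

The corners just constructed need not be values of polynomials of low degree. For that class, we use a random constraint satisfaction problem with a growing domain, analyzed by the second moment method as in Ref. 22.

**Theorem 4.2. Exact Order for Polynomial Constraints.** Let $\zeta$ be Gaussian with covariance $\sigma^2I$, and let $n,m\ge1$ and $D\ge2$. Then

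$$\sup\frac{\Delta(t\mathbf 1)}t\ \asymp\ \frac{M^2}\sigma\,G\big(m,\ n\log_2(mD)\big).\tag{13}$$

The supremum is over all $t>0$, all nonempty $X\subset\mathbb R^n$, all $f_0\ge0$, and all polynomial constraints of degree at most $D$. The lower bound is obtained as $t\downarrow0$ for a problem with finite $X$.

**Proof.** The upper bound follows from Theorem 3.1 under (H3), together with (2) and (3). For the lower bound, we translate and scale the constraints so that $\bar\theta=0$ and $\sigma=1$. By (2) and (3), changing $k$ by a bounded factor changes $G(m,k)$ by a bounded factor.

*Step 1: Reduction to quadratic constraints.* Suppose that $D\ge\max\{m,n^2\}$. The grid $\{0,\dots,\lfloor D/n\rfloor\}^n$ has $N+1\ge D^{n/2}$ points. By tensor interpolation, every function on it is the restriction of a polynomial of degree at most $D$. Since $\log_2(N+1)\ge\frac n4\log_2(mD)$, Theorem 4.1 gives the result.

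Otherwise, $D<m$ or $m<n^2$. In either case,

$$\min\{\sqrt m,\ n\log_2(mD)\}\asymp\min\{\sqrt m,\ n\log_2(2m)\},$$

so it suffices to treat $D=2$. If $m$ is below any fixed absolute constant, use Theorem 4.1 with $N=1$ and affine interpolation at two points. We may therefore assume that $m$ is large.

*Step 2: Construction.* Put

$$b=\lfloor m^{1/4}\rfloor,\qquad q=b^2,\qquad \ell=\Big\lfloor\tfrac14\min\{q,\ n\log(b/e)\}\Big\rfloor,\qquad N=\big\lceil(1-1/q)^{-q\ell}\big\rceil.$$

Then $\ell\asymp\min\{\sqrt m,n\log m\}$, and $\ell\to\infty$ as $m\to\infty$, uniformly in $n$.

Choose $x^1,\dots,x^N$ uniformly in $\{1,\dots,b\}^n$. For each $i\le m$, choose $j_i,j_i'$ uniformly in $\{1,\dots,n\}$ and $\gamma_i,\gamma_i'$ uniformly in $\{1,\dots,b\}$. All choices are independent. Put

$$P_i(x)=(x_{j_i}-\gamma_i)^2+(x_{j_i'}-\gamma_i')^2,$$

and say that $i$ blocks $x$ if $P_i(x)=0$. An index blocks a given grid point with probability $1/q$. It blocks two given grid points with probability $u^2/q$, where $u$ is the fraction of coordinates in which they agree.

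Let $\psi(j)$ be the probability that some $x^l$ is blocked by none of $j$ given indices. This function is nonincreasing. The union bound gives

$$\psi(j)\le N(1-1/q)^j\le2e^{-(j-q\ell)/q},\qquad q\ell\le j\le m.\tag{14}$$

*Step 3: Second moment.* Let $T$ count the labels $l$ for which $x^l$ is blocked by none of $q\ell$ given indices. Then $\mathbb ET\ge1$. Since $q\ge4$,

$$1-2/q+u^2/q\le(1-1/q)^2(1+2u^2/q).$$

Consequently,

$$\mathbb ET^2\le\mathbb ET+(\mathbb ET)^2\,\mathbb Ee^{2\ell u^2},$$

where $nu$ is binomial with parameters $n$ and $1/b$.

We show that the last expectation is bounded. If $u\le e^2/b$, then $2\ell u^2\le e^4/2$. Suppose instead that $u=s/n>e^2/b$. The function $u\mapsto\log(ub/e)/u$ decreases on $[e^2/b,1]$, so

$$\log(ub/e)\ge u\log(b/e)\ge4\ell u/n.$$

Also, $\mathbb P(nu=s)\le\binom nsb^{-s}\le(e/(ub))^s$. Combining these inequalities,

$$\mathbb P(nu=s)\,e^{2\ell u^2}\le(e/(ub))^{s/2}\le e^{-s/2},$$

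which is summable over $s$. The Cauchy–Schwarz inequality now yields

$$\psi(q\ell)\ge(\mathbb ET)^2/\mathbb ET^2\ge c_0,\tag{15}$$

with an absolute constant $c_0>0$.

*Step 4: Width of the transition.* Let $B^*$ consist of those $z$ for which there is an $l$ such that $z_i>0$ for every $i$ blocking $x^l$. This is a union of $N$ orthants. Averaging over the construction gives, for real $a$,

$$\mathbb E\,\mu(B^*+a\mathbf 1)=\mathbb E\,\psi(K_a).$$

Here $K_a=\#\{i:\zeta_i\le a\}$ is binomial with parameters $m$ and $\Phi(a)$, and $\Phi$ is the standard normal distribution function.

Fix an absolute constant $A>1$ such that

$$c_0(1-A^{-2})-A^{-2}-2e^{-A}>c_0/2.$$

For large $m$, we have $\ell\ge4A$, and hence $q(\ell+2A)\le2q\ell\le q^2/2\le m/2$. Define $a_-<a_+\le0$ by

$$m\Phi(a_\pm)=q(\ell\pm2A).$$

Both variables $K_{a_\pm}$ have variance at most $q^2$. So each is within $Aq$ of its mean with probability at least $1-A^{-2}$. By (14) and (15),

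$$\mathbb E\psi(K_{a_-})\ge c_0(1-A^{-2}),\qquad \mathbb E\psi(K_{a_+})\le A^{-2}+2e^{-A}.$$

Fix a realization for which $\mu(B^*+a_-\mathbf 1)-\mu(B^*+a_+\mathbf 1)>c_0/2$. By (4), some $a\in[a_-,a_+]$ satisfies

$$I_{\mathbf 1}(B^*+a\mathbf 1)>\frac{c_0}{2(a_+-a_-)}.\tag{16}$$

The usual Gaussian tail estimates give $(\log\Phi)'(z)\gtrsim\sqrt{\log(1/\Phi(z))}$ for $z\le0$. On $[a_-,a_+]$, we have $1/\Phi\ge\sqrt m/(2\ell)\ge2$. Therefore,

$$\frac{8A}\ell\ \ge\ \log\frac{\ell+2A}{\ell-2A}\ \gtrsim\ (a_+-a_-)\sqrt{\log\frac{\sqrt m}{2\ell}}.$$

Since $\ell\le\sqrt m/4$, this and (16) show that $I_{\mathbf 1}(B^*+a\mathbf 1)\gtrsim G(m,\ell)$.

*Step 5: The optimization problem.* Take the quadratic constraints $f_i(x)=a-RP_i(x)$, with $R>0$. As $R\to\infty$, the set $B=\bigcup_{l\ge1}O(g(x^l))$ increases to $B^*+a\mathbf 1$. By dominated convergence, $I_{\mathbf 1}(B)\gtrsim G(m,\ell)$ for some finite $R$. The point $x^0=(3b,\dots,3b)$ satisfies $g(x^0)<g(x^l)$ for all $l\ge1$. Discarding repeated points and applying Lemma 4.1 proves (13). □

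**Remark 4.1.** If $m\ge\max\{n^3,D\}$, the factor $G$ in (13) has order $n(\log m)^{3/2}$. If $n\log_2(mD)\ge\sqrt m$, it equals $\sqrt m$. In the latter range, polynomial constraints are as unfavorable as arbitrary ones, up to an absolute constant.

## 5. Illustrative Example

We adapt the familiar chain of powers (Ref. 10, Example 1). Let $X=[0,1]^n$, $m=n$, $D\ge2$, and

$$f_0(x)=2-x_1,\qquad f_j(x)=x_j^D-x_{j+1}\quad(1\le j<n),\qquad f_n(x)=x_n^D.$$

At $\theta=0$, the only feasible point is the origin, and $w(0)=2$. For $0<t\le1$, take $x_j=t^{D^{j-1-n}}$. Then $f_j(x)=0$ for $1\le j<n$ and $f_n(x)=t$. Hence

$$w(0)-\phi(0,t\mathbf 1)\ge t^{1/D^n}.$$

Although (1) holds, a gap of at most $1/2$ requires $t\le2^{-D^n}$.

Now use Gaussian noise of variance $\sigma^2$, centered at $\bar\theta=\sigma\sqrt{2\log(n/\delta)}\,\mathbf 1$, where $0<\delta<1$. The origin remains feasible with probability at least $1-\delta$. Theorem 3.1, with $M=2$ and $k=\sqrt n$, gives

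$$\Delta(t\mathbf 1)\le6t\sqrt n/\sigma.$$

Suppose that further perturbed constraints of degree at most $D$ are added, up to a total of $m\ge\max\{n^3,D\}$. Then the mean gap is still $O(tn(\log m)^{3/2}/\sigma)$.

Two smaller examples show why exceptional right-hand sides must be allowed. First, on $X=[0,1]$, take $f_0=2-x$ and $f_1=e^{-1/x}$, with $f_1(0)=0$. At $\theta=0$, the point $x=1/\log(1/t)$ shows that the gap is at least $1/\log(1/t)$ for $t\le1/e$. So smoothness and compactness give no power rate. Second, on $X=\mathbb R^2$, take $f_0=(x_1x_2-1)^2$ and $f_1=x_1^2$. Here $w(0)=1$, whereas $\phi(0,d)=0$ for every $d$.

## 6. Concluding Remarks

For independently perturbed right-hand sides, Theorems 3.1 and 4.1 turn the limit (1) into a linear estimate whose worst-case coefficient is known up to an absolute factor. Theorem 4.2 does the same for polynomial constraints with Gaussian noise and equal weights. Discrete sets $X$, raised as a possible extension in Ref. 1, need no separate treatment. The upper bounds are uniform in $\bar\theta$, so they persist when any independent noise is added. In particular, the Gaussian upper bounds hold for every covariance matrix $\Sigma\succeq\sigma^2I$.

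The rates do not apply to each individual right-hand side, and Section 5 shows that they cannot. Equality constraints may be included in $X$, but they are not dualized here. The lower bounds use specially chosen finite sets $X$. We have not determined whether (13) remains sharp when $X$ must be a box and the cost must be linear, nor have we found the best absolute constants.
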